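\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A single bias suffices for universal approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the \textit{universal approximation theorem}, networks with one hidden layer and a continuous activation function $\sigma$ approximate all continuous functions on compact sets if and only if $\sigma$ is not a polynomial. The standard proof uses a whole interval of bias values, and the theorem is false without biases. Chong (2020) asked how far the biases can be restricted. We show that one value is enough: for \emph{every} continuous non-polynomial $\sigma$, there is a number $b$ such that the theorem still holds when all hidden units have the same bias $b$. This number does not depend on the target function, its domain, or the dimensions. The values of $b$ that fail always form a meagre set, and they form a countable set if $\sigma$ is locally H\"older continuous. For non-polynomial $\sigma$ of polynomial growth, with no regularity beyond continuity, we obtain sharp statements: (i) At most three values of $b$ fail, unless $\sigma$ is a polynomial plus a periodic function, in which case an arithmetic progression may fail. (ii) At least one of the values $0$, $1$, $\sqrt2$ always works. (iii) A prescribed set of biases works for all such $\sigma$ if and only if it is not contained in an arithmetic progression.
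\end{abstract}

\section{Introduction and Overview}
A feedforward network with $n$ inputs, $m$ outputs and one hidden layer computes a function
\begin{equation}\label{eqn:net}
\rho(x)=c_0+\sum_{j=1}^N c_j\,\sigma(w_j\cdot x+b_j),\qquad w_j\in\R^n,\quad b_j\in\R,\quad c_j\in\R^m.
\end{equation}
Here $\sigma:\R\to\R$ is the \textit{activation function}, the $b_j$ are the \textit{biases}, and the $w_j$ are the \textit{non-bias weights} of the first layer. A class of networks has the \textit{uniform approximation property} (UAP) if it approximates every continuous function uniformly on every compact set. Following the work of \citet{Cybenko} and \citet{HSW} on sigmoidal functions, \citet{LLPS} proved that for continuous $\sigma$, the networks \eqref{eqn:net} have the UAP exactly when $\sigma$ is not a polynomial. They stressed that this fails without biases. For instance, if all $b_j=0$, then $\rho-c_0$ is even for the cosine, odd for $\tanh$, and positively homogeneous for ReLU.

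When the biases are free, the non-bias weights tolerate strong restrictions. They can be arbitrarily small \citep{Hornik93}, and for suitable activations they can be random and never trained \citep{Williams}. \citet{Chong} studied several restrictions of this kind for arbitrary continuous non-polynomial $\sigma$, and closed with the question of what restrictions can be placed on the biases.

The closest earlier results need either many biases or a smooth activation. \citet{Hornik93} showed that the biases can be confined to any interval on which $\sigma$ is not a polynomial, and that a single bias will do if $\sigma$ is also analytic there. Analyticity can be weakened to infinite differentiability. Indeed, there is then a point $b$ at which no derivative of $\sigma$ vanishes \citep{CSB}, and differentiating $\sigma(w\cdot x+b)$ at $w=0$ produces every monomial; see \citep{Mhaskar,Pinkus}. A general continuous $\sigma$ is handled by first smoothing it, and this step averages over an interval of biases. Even for smooth $\sigma$, the derivative argument yields no finite set of biases that can be chosen before $\sigma$, since $\sigma$ may be constant near each of the chosen points.

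In this paper, we show that the theorem of \citet{LLPS} holds for \emph{all} continuous non-polynomial activations with a single bias shared by all hidden units. Moreover, the values that fail are very rare. If $\sigma$ has polynomial growth and is not a polynomial plus a periodic function, then at most three real numbers fail, and this bound is attained. The activation may be nowhere differentiable. We deduce a complete description of the sets of biases that work for every non-polynomial activation of polynomial growth. The smallest such sets have three elements.

A network with a shared bias can dilate $\sigma$ about one point, but cannot translate it. Our approach is therefore based on harmonic analysis for dilations. A bias $b$ fails precisely when the even or odd part of $\sigma$ about $b$ satisfies a multiplicative convolution equation; we call such functions \textit{thin}. The key step is a rigidity theorem: functions of polynomial growth that are thin about distinct centers can sum to zero only if they are all polynomials. Three failing biases produce such a sum, by way of a relation among three reflections of the line.

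\textbf{Outline:} Definitions and the classical tools we need are collected in Section \ref{sec:Prelim}. The theorems are stated in Section \ref{sec:Results}, and their sharpness and consequences are treated in Section \ref{sec:Discussion}. Section \ref{sec:Proofs} contains the proofs, apart from those of two lemmas and one corollary, which are in the appendix. Section \ref{sec:Conclusion} describes what remains open.

\section{Preliminaries}\label{sec:Prelim}
\subsection{Notation and Definitions}
Throughout, $\sigma:\R\to\R$ is continuous.

\begin{definition}
A set $B\subseteq\R$ is \textit{universal} for $\sigma$ if the networks \eqref{eqn:net} with all $b_j\in B$ have the UAP. That is, for all $n,m\geq1$, every compact $X\subseteq\R^n$, every continuous $f:X\to\R^m$ and every $\varepsilon>0$, some such network $\rho$ satisfies $\sup_X\|f-\rho\|<\varepsilon$. A number $b$ is \textit{universal} if $\{b\}$ is universal. The \textit{exceptional set} $E(\sigma)$ consists of all real numbers that are not universal for $\sigma$.
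\end{definition}

As in \citep{Chong}, the output constant $c_0$ is free. When $\sigma(b)\neq0$, it can be replaced by one hidden unit with $w_j=0$. For $b\in\R$ and a sign $\tau\in\{+1,-1\}$, put
\[F_b^{\tau}(x):=\sigma(b+x)+\tau\,\sigma(b-x).\]
Thus $F_b^+$ and $F_b^-$ are twice the even and odd parts of $\sigma$ about $b$.

A function $f$ has \textit{polynomial growth} if $|f(x)|\leq C(1+|x|)^K$ for some $C$ and some positive integer $K$. It is \textit{locally H\"older} if every point has a neighborhood on which $f$ is H\"older continuous with some positive exponent. An \textit{arithmetic progression} is a set $b_0+h\Z$ with $h>0$. A subset of $\R$ is \textit{meagre} if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meagre set is dense and uncountable. Derivatives of non-smooth functions are taken in the sense of distributions, and $*$ denotes ordinary convolution on $\R$.

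\subsection{Arguments involving annihilating measures}\label{subsec:thin}
Let $\M$ be the space of finite real Borel measures on $(0,1]$, with the total variation norm. Write $\delta_t$ for the unit mass at $t$, and $dt$ for Lebesgue measure on $(0,1]$. For $\mu\in\M$ and continuous $f:[0,\infty)\to\R$, define
\[(f\star\mu)(w):=\int f(wt)\,d\mu(t)\quad(w>0),\qquad \widetilde\mu(s):=\int t^s\,d\mu(t)\quad(\re s\geq0).\]

\begin{definition}
We say that $\mu$ \textit{annihilates} $f$ if $f\star\mu=0$. The function $f$ is \textit{thin} if it has a non-zero annihilator. A function on $\R$ is thin if its restriction to $[0,\infty)$ is thin.
\end{definition}

The \textit{transform} $\widetilde\mu$ is bounded and continuous, and it is holomorphic for $\re s>0$. Suppose that $\mu\neq0$. Then $\widetilde\mu$ does not vanish identically on the imaginary axis, where it is a Fourier transform. Since polynomials in $t^2$ are dense in $C[0,1]$, it is also non-zero at some even and at some odd non-negative integer. Its zeros in $\re s>0$, counted with multiplicity, satisfy the Blaschke condition
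\begin{equation}\label{eqn:blaschke}
\sum\frac{\re s}{1+|s|^2}<\infty.
\end{equation}

Let $\mu\odot\mu'$ be the image of $\mu\times\mu'$ under multiplication. Its transform is $\widetilde\mu\,\widetilde{\mu'}$, and $f\star(\mu\odot\mu')=(f\star\mu)\star\mu'$. In particular, the product $\odot$ is commutative and has no zero divisors. Hence finitely many thin functions have a common non-zero annihilator, and the thin functions form a vector space. This space contains the polynomials, because $\delta_1-2^k\delta_{1/2}$ annihilates $x^k$. Replacing $\mu$ by $\mu\odot dt$, we can always make an annihilator absolutely continuous.

We shall sometimes pass to \textit{logarithmic variables}. Put $g(u)=f(e^u)$, and let $\nu$ be the image of $\mu$ under $t\mapsto-\log t$. Then $\nu$ is a measure on $[0,\infty)$ with Laplace transform $\widetilde\mu$, and $(f\star\mu)(e^u)=(g*\nu)(u)$.

\subsection{Background on harmonic analysis}
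\begin{theorem}[\citealp{Titchmarsh}]\label{thm:Titchmarsh}
If two locally integrable functions on $\R$ have supports bounded below and their convolution is zero, then one of them is zero almost everywhere.
\end{theorem}

\begin{theorem}[{Wiener; see \citealp[Thm.~9.3]{Rudin}}]\label{thm:Wiener}
If $g\in L^\infty(\R)$, $\nu\in L^1(\R)$ and $g*\nu=0$, then the Fourier transform $\widehat g$ is supported in the zero set of $\widehat\nu$.
\end{theorem}
Convolving with a Gaussian shows that $\nu$ may also be a finite measure in Theorem \ref{thm:Wiener}.

Let $H^2$ be the Hardy space of the half-plane $\re s>0$, that is, the space of Laplace transforms of functions in $L^2(0,\infty)$.
\begin{theorem}[Beurling--Lax; \citealp{Lax}]\label{thm:Lax}
If a non-zero closed subspace of $L^2(0,\infty)$ is invariant under right translations, then its image under the Laplace transform is $\Theta H^2$ for some inner function $\Theta$.
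\end{theorem}
We also use a standard fact about factorization \citep[Chap.~II]{Garnett}. If a non-zero function in $H^2$ extends holomorphically across the imaginary axis, then each of its inner divisors has the form $e^{-as}\mathcal B(s)$, where $a\geq0$ and $\mathcal B$ is a Blaschke product.

\section{Main Results}\label{sec:Results}
In all four theorems, $\sigma$ is continuous and is not a polynomial.

\begin{theorem}\label{thm:general}
There is a number $b$ such that the networks whose hidden units all have bias $b$ have the UAP. More precisely, the following hold:
\begin{enumerate}
\item The set $E(\sigma)$ is meagre.
\item For every $b$ outside some meagre set, either $\sigma$ is a polynomial near $b$, or for every $\delta>0$ the networks with $b_j=b$ and $\|w_j\|_2<\delta$ for all $j$ have the UAP.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:three}
If $\sigma$ has polynomial growth, then exactly one of the following holds:
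\begin{enumerate}
\item The set $E(\sigma)$ has at most three points. If it has three points, then they are equally spaced.
\item The set $E(\sigma)$ is an arithmetic progression, and $\sigma=p+g$ for a polynomial $p$ and a periodic function $g$ of mean zero. The points of $E(\sigma)$ are those about which $g$ is even or odd.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sets}
For a set $B\subseteq\R$, the following are equivalent:
\begin{enumerate}
\item $B$ is universal for every $\sigma$ of polynomial growth.
\item For every $\sigma$ of polynomial growth, some single element of $B$ is universal.
\item $B$ is not contained in an arithmetic progression.
\end{enumerate}
In particular, $\{0,1,\sqrt2\}$ has these properties, and no set with two elements has them.
\end{theorem}

\begin{theorem}\label{thm:holder}
If $\sigma$ is locally H\"older, then $E(\sigma)$ is countable, however fast $\sigma$ grows.
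\end{theorem}

\section{Discussion}\label{sec:Discussion}
Polynomial activations never give the UAP. Theorem \ref{thm:general} therefore shows that tying all biases to one well-chosen value does not change the class of continuous activations for which the UAP holds. Part (ii) restricts both kinds of weights at once. The exception in (ii) is necessary: if $\sigma$ is a polynomial near $b$, then small weights produce only polynomials of bounded degree on a given compact set.

Both alternatives of Theorem \ref{thm:three} are sharp. The second occurs for the cosine, where $E(\cos)=\frac\pi2\Z$. For the first, write $x_+=\max(x,0)$ and consider
\[\sigma(x)=\sum_{k=1,3,5,\dots}\big[(x-k)_+-(-x-k)_+\big].\]
This odd function has quadratic growth, and $F_0^+=0$, $F_1^+(x)=|x|$, $F_{-1}^+(x)=-|x|$. By Lemma \ref{lem:criterion} below, the points $-1,0,1$ are exceptional. The jumps of $\sigma'$ are positive on one half-line and negative on the other, so $\sigma$ is not a polynomial plus a periodic function. Hence $E(\sigma)=\{-1,0,1\}$.

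Most activations in practical use approach polynomials at both ends of the line. For these, the exceptional set can be read off directly.

\begin{corollary}\label{cor:standard}
Suppose that $\sigma$ is not a polynomial, and that $\sigma(x)-p_\pm(x)=O(|x|^{-\gamma})$ as $x\to\pm\infty$, for polynomials $p_\pm$ and some $\gamma>0$. Then $b\in E(\sigma)$ if and only if $F_b^+$ or $F_b^-$ is a polynomial on $[0,\infty)$. There is at most one such $b$.
\end{corollary}

The proof is in Appendix \ref{Apdx:standard}. For ReLU, leaky ReLU, softplus, GELU and SiLU, the function $F_0^-$ is linear. For $\tanh$ and the logistic function, $F_0^+$ is constant. So for each of these activations, zero fails and every non-zero bias is universal. For ELU, every bias is universal.

Our results also apply to random features, where the first layer is not trained at all.

\begin{corollary}\label{cor:random}
Let $\sigma$ be non-polynomial, and either locally H\"older or of polynomial growth. Draw one number $b$ from an atomless distribution. Draw $w_1,w_2,\dots$ independently from a distribution with full support in $\R^n$. Then, with probability $1$, the functions $1$ and $\sigma(w_j\cdot x+b)$, $j\geq1$, span a dense subspace of $C(X)$ for every compact $X\subseteq\R^n$.
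\end{corollary}
\begin{proof}
The set $E(\sigma)$ is countable by Theorem \ref{thm:three} or \ref{thm:holder}. So almost surely $b$ is universal and $\{w_j\}$ is dense in $\R^n$. Finally, $w\mapsto\sigma(w\cdot x+b)$ is a continuous map into $C(X)$.
\end{proof}

In the random-weight settings of \citet{Chong} and \citet{Williams}, the biases are adapted to the target. \citet{MN} study one-dimensional ReLU models whose biases are fixed but spread over an interval. For finite data sets, \citet{Carvalho} prove positivity of the neural tangent kernel with Gaussian biases, and without biases when no two inputs are proportional. Corollary \ref{cor:random} uses one bias value and places no condition on the inputs.

\section{A Harmonic-Analytic Approach for Proving UAP}\label{sec:Proofs}
As a warm-up, we express the failure of a bias in terms of functions of one variable. This is the usual duality argument, as in \citep{Cybenko}.

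\begin{lemma}\label{lem:criterion}
We have $b\in E(\sigma)$ if and only if $F_b^+$ or $F_b^-$ is thin. Moreover, suppose that for some $\delta>0$, the networks with $b_j=b$ and $\|w_j\|_2<\delta$ do not have the UAP. Then there are a sign $\tau$, a non-zero $\mu\in\M$ and $\delta'>0$ such that $F_b^\tau\star\mu=0$ on $(0,\delta')$.
\end{lemma}

\begin{proof}
If $F_b^\tau$ is thin, choose $\mu\neq0$ annihilating both $F_b^\tau$ and $1$. The functional $\varphi\mapsto\int[\varphi(t)+\tau\varphi(-t)]\,d\mu(t)$ on $C[-1,1]$ is non-zero. It vanishes on the constants and on all $\sigma(wt+b)$, $w\in\R$. Hence $b\in E(\sigma)$.

Now suppose that the UAP fails under the constraint $\|w_j\|_2<\delta$, where we allow $\delta=\infty$. The outputs can be approximated one at a time, and the exponentials $e^{a\cdot x}$ span a dense subspace of $C(X)$ by the Stone--Weierstrass theorem. Each exponential depends on one linear form only. So for some $R>0$, the functions $1$ and $\sigma(wt+b)$, $|w|<\delta$, do not span a dense subspace of $C[-R,R]$. After rescaling, we obtain a non-zero measure $\lambda$ on $[-1,1]$ that is orthogonal to $1$ and to $\sigma(wt+b)$ for $|w|<\delta':=R\delta$.

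Let $\lambda_+$ be the restriction of $\lambda$ to $(0,1]$, and let $\lambda_-$ be the reflection of its restriction to $[-1,0)$. They are not both zero, since $\lambda$ has total mass zero. Choose $\tau$ with $\lambda_++\tau\lambda_-\neq0$. For $g(x)=\sigma(b+x)-\sigma(b)$ and $|w|<\delta'$, we have
\[\int g(wt)\,d\lambda_+(t)+\int g(-wt)\,d\lambda_-(t)=0.\]
Adding $\tau$ times the same identity for $-w$ gives $(F_b^\tau-F_b^\tau(0))\star(\lambda_++\tau\lambda_-)=0$ on $(0,\delta')$. Thus $\mu=(\lambda_++\tau\lambda_-)\odot(\delta_1-\delta_{1/2})$ has the required property.
\end{proof}

\subsection{Arbitrary continuous activations}
\textbf{Strategy for Theorem \ref{thm:general}.} The difficulty is that the annihilator in Lemma \ref{lem:criterion} depends on $b$. A category argument gives an interval on a dense subset of which the annihilators are all close to one measure. We absorb the resulting error, as one does when freezing the coefficients of an elliptic equation, and find that a derivative of $\sigma$ vanishes on that interval.

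\begin{proposition}\label{prop:local}
Let $A\subseteq\R$ be non-meagre. Suppose that for each $b\in A$ there are a sign $\tau_b$, a non-zero $\mu_b\in\M$ and $\eta_b>0$ such that $F_b^{\tau_b}\star\mu_b=0$ on $(0,\eta_b)$. Then there is a non-empty open interval $I$ such that $A\cap I$ is dense in $I$ and $\sigma$ is a polynomial on $I$.
\end{proposition}

\begin{proof}
We may assume that each $\mu_b$ is absolutely continuous. Choose an integer $K_b\geq0$ with $(-1)^{K_b}=\tau_b$ and $\widetilde\mu_b(K_b)\neq0$, and normalize so that $\widetilde\mu_b(K_b)=1$. After passing to a non-meagre subset of $A$, we have $K_b=K$, $\tau_b=\tau$ and $\eta_b\geq\eta$ for fixed $K$, $\tau$ and $0<\eta\leq1$.

For a function $\varphi$, write $\varphi_y(x)=y^{-1}\varphi(x/y)$. Let $\chi$ be the indicator function of $[-\frac12,\frac12]$, and let $\theta=\chi*\chi_{1/2}*\chi_{1/4}*\cdots$ be the ``up'' function; see \citep{Rvachev}. It is an even $C^\infty$ probability density supported in $[-1,1]$, and $\theta=\chi*\theta_{1/2}$. Define
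\[v(b,y):=y^K(\sigma^{(K)}*\theta_y)(b)=\int_{-1}^1\sigma(b-yx)\theta^{(K)}(x)\,dx=\tau\int_0^1F_b^\tau(yx)\theta^{(K)}(x)\,dx.\]
This is bounded when $b$ is bounded and $0<y\leq1$. By Fubini's theorem,
\begin{equation}\label{eqn:vkill}
\int v(b,yt)\,d\mu_b(t)=0\qquad(b\in A,\ 0<y<\eta).
\end{equation}

For $\mu\in\M$ with $\widetilde\mu(K)=1$, put $\theta^\mu:=\int t^K\theta_t\,d\mu(t)$. This function is supported in $[-1,1]$ and has integral $1$. Its derivatives of orders $0,\dots,K$ are integrable, and
\begin{equation}\label{eqn:vmu}
y^K(\sigma^{(K)}*\theta^\mu_y)(b)=\int v(b,yt)\,d\mu(t).
\end{equation}
In particular, the left side is continuous in $b$. Since $\chi*\theta^\mu_r\to\chi$ in $L^1$ as $r\to0$, we can choose $r=r(\mu)\in(0,\frac12]$ so that $\zeta:=\chi-\chi*\theta_r^\mu$ satisfies $\|\zeta\|_1\leq2^{-K-2}$. The function $\zeta$ is supported in $[-1,1]$, and
\begin{equation}\label{eqn:reproduce}
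\theta=\theta*\theta^\mu_r+\zeta*\theta_{1/2}.
\end{equation}

The measures $\mu_b$ lie in the separable space $L^1(0,1)$. Therefore countably many of the open balls with center $\mu_b$ and radius $r(\mu_b)^K/4$ cover all of them. For one such center $\mu$, with $r=r(\mu)$, the set $A'=\{b\in A:\|\mu_b-\mu\|<r^K/4\}$ is non-meagre. So it is dense in some bounded open interval $I$.

For an open interval $J\subseteq I$ and $0<y<\eta$, let
\[\Omega(J,y):=\sup\{|v(b,z)|:b\in J,\ 0<z\leq y\}.\]
These numbers have a common upper bound $C_0$. Subtracting \eqref{eqn:vkill} from \eqref{eqn:vmu} gives
\[z^K|(\sigma^{(K)}*\theta^\mu_z)(b)|\leq\tfrac14r^K\,\Omega(J,y)\qquad(0<z\leq y)\]
for $b\in A'\cap J$, and hence by continuity for all $b\in J$. Now dilate \eqref{eqn:reproduce} by $z\leq y$ and convolve with $\sigma^{(K)}$. Whenever $[b-y,b+y]\subseteq J$, we get
\[|v(b,z)|\leq r^{-K}\sup_J\,(rz)^K|\sigma^{(K)}*\theta^\mu_{rz}|+2^K\|\zeta\|_1\sup_J|v(\cdot,z/2)|\leq\tfrac12\Omega(J,y).\]
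Thus shortening $J$ by $y$ at each end halves the bound. By iteration, $|v(b,y)|\leq C_02^{-k}$ whenever $[b-ky,b+ky]\subseteq I$. On a compact subset of $I$ we can take $k$ proportional to $1/y$. It follows that $\sigma^{(K)}*\theta_y=y^{-K}v(\cdot,y)$ tends to zero locally uniformly on $I$ as $y\to0$. Hence $\sigma^{(K)}=0$ on $I$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{thm:general}.}}]
Let $A$ be the set of all $b$ for which both alternatives in (ii) fail. If $A$ were non-meagre, then by Lemma \ref{lem:criterion} and Proposition \ref{prop:local}, $\sigma$ would be a polynomial near some point of $A$. This contradicts the definition of $A$, and proves (ii).

For (i), suppose that $E(\sigma)$ is non-meagre. Then $E(\sigma)$ is dense in an open interval $I$ on which $\sigma$ equals a polynomial $p$. Since polynomials are thin, Lemma \ref{lem:criterion} gives $E(\sigma-p)=E(\sigma)$. So we may assume that $\sigma=0$ on $I$.

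For $b\in E(\sigma)\cap I$, some $F_b^\tau$ is thin, and it vanishes near $0$. Take an absolutely continuous non-zero annihilator and pass to logarithmic variables. Theorem \ref{thm:Titchmarsh} then gives $F_b^\tau=0$. Thus $\sigma$ is even or odd about every point of $E(\sigma)\cap I$, and so it has period $4(b-b')$ for any two such points $b,b'$. These periods can be shorter than $I$. Hence $\sigma=0$ on $\R$, which is a contradiction.
\end{proof}

\subsection{Activations of polynomial growth}
For a continuous $f$ on $[0,\infty)$ with $|f(x)|\leq C(1+x)^K$, define
\[H_f(s):=\int_1^\infty f(x)x^{-s-1}\,dx\qquad(\re s>K).\]
For example, $f(x)=x^k$ gives $H_f(s)=1/(s-k)$. The next lemma adapts the continuation method of \citet{Carleman}. It is also related to the description of non-cyclic vectors by \citet{DSS}.

\begin{lemma}\label{lem:mellin}
Let $f$ be thin, with $|f(x)|\leq C(1+x)^K$.
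\begin{enumerate}
\item $H_f$ continues meromorphically to $\re s>0$.
\item If $H_f$ continues meromorphically to $\re s>-\gamma$ for some $\gamma>0$, then it continues meromorphically to $\C$, and all its poles lie in $0\leq\re s\leq K$.
\item If $H_f$ continues to an entire function, then $f=0$.
\end{enumerate}
\textup{(The proof is in Appendix \ref{Apdx:mellin}.)}
\end{lemma}

\textbf{Strategy for Theorem \ref{thm:three}.} Informally, a thin function is a superposition of powers $x^s$ with $\re s\geq0$. Translating $x^s$ creates the powers $x^{s-1},x^{s-2},\dots$, which leave this half-plane unless $s$ is a non-negative integer. One therefore expects that only polynomials can be thin about several centers. The following theorem makes this precise. It is in the spirit of the theorem of \citet{Renyi} that a transcendental entire function cannot have Fabry gaps in its Taylor series at two different points.

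\begin{theorem}\label{thm:rigidity}
Let $a_1,\dots,a_k$ be distinct real numbers. Let $f_1,\dots,f_k$ be continuous functions on $\R$ of polynomial growth, such that each $f_j(x)$ and each $f_j(-x)$ is thin. If $\sum_jf_j(x-a_j)=0$ for all $x\in\R$, then every $f_j$ is a polynomial.
\end{theorem}

\begin{proof}
Let $K$ be a common growth exponent, and put $h_j(y):=\int_0^\infty f_j(xy)e^{-x}\,dx$ for $y\geq0$. Each $h_j$ is continuous, has growth exponent $K$, and is thin by Fubini's theorem. The function $\sum_jf_j(x-a_j)\mathbf 1_{x\geq a_j}$ is bounded and has compact support, so its Laplace transform is entire. Evaluating that transform at $1/y$ and dividing by $y$, we get
\[\sum_{j=1}^ke^{-a_j/y}h_j(y)=\sum_{\ell\geq1}d_\ell\,y^{-\ell}\quad(y>0),\qquad\text{where }\sum_\ell|d_\ell|<\infty.\]
Define the thin functions $u_\ell:=\frac1{\ell!}\sum_j(-a_j)^\ell h_j$. Expand the exponentials, multiply by $y^{-s-1}$, and integrate over $[1,\infty)$. This gives
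\begin{equation}\label{eqn:difference}
\sum_{\ell\geq0}H_{u_\ell}(s+\ell)=\sum_{\ell\geq1}\frac{d_\ell}{s+\ell}\qquad(\re s>K).
\end{equation}
Because of the factor $1/\ell!$, the terms on the left with $\ell\geq L$ sum to a holomorphic function on $\re s>K-L$. The right side is meromorphic on $\C$, and its only possible poles are simple poles at the negative integers.

We claim that every $H_{u_\ell}$ is meromorphic on $\C$. Fix $\ell\geq0$, and assume this for all smaller indices. By Lemma \ref{lem:mellin}(i), the terms of \eqref{eqn:difference} with index greater than $\ell$ have a meromorphic sum on $\re s>-\ell-1$. So \eqref{eqn:difference} continues $H_{u_\ell}$ meromorphically to $\re s>-1$, and Lemma \ref{lem:mellin}(ii) completes the induction. In particular, \eqref{eqn:difference} holds throughout $\C$.

The Vandermonde matrix $[(-a_j)^\ell]_{0\leq\ell<k,\,1\leq j\leq k}$ is non-singular, so each $h_j$ is a linear combination of $u_0,\dots,u_{k-1}$. Hence each $H_{h_j}$ is meromorphic on $\C$, with all its poles in $0\leq\re s\leq K$.

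Fix $s_0\in\C$ and an integer $r\geq1$ such that $s_0\notin\Z$ or $r\geq2$. For $q\in\Z$, let $c_{j,q}$ be the coefficient of $(s-s_0-q)^{-r}$ in the Laurent series of $H_{h_j}$ at $s_0+q$. Since the poles lie in a vertical strip, $P_j(y):=\sum_qc_{j,q}y^q$ is a finite sum. Comparing Laurent coefficients in \eqref{eqn:difference} gives
\[\sum_{j=1}^k\sum_{\ell\geq0}\frac{(-a_j)^\ell}{\ell!}\,c_{j,q+\ell}=0\qquad\text{for all }q\in\Z.\]
Equivalently, $\sum_je^{-a_j/y}P_j(y)=0$. If some $P_j$ were non-zero, then among those indices, the term with the smallest $a_j$ would dominate as $y\to0^+$. So all $P_j$ vanish.

Therefore $H_{h_j}$ has at most simple poles, and only at $0,1,\dots,K$. Subtracting a suitable polynomial from $h_j$ removes these poles, so $h_j$ is a polynomial by Lemma \ref{lem:mellin}(iii). The map $f_j|_{[0,\infty)}\mapsto h_j$ sends $x^q$ to $q!\,y^q$, and it is injective by uniqueness of the Laplace transform. Thus $f_j$ is a polynomial on $[0,\infty)$. Replacing $x$ by $-x$ shows that $f_j$ is also a polynomial on $(-\infty,0]$. Finally, $f_j(x-a_j)=-\sum_{i\neq j}f_i(x-a_i)$ is smooth near $a_j$, so these two polynomials coincide.
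\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{thm:three}.}}]
The two alternatives exclude each other. Assume that (i) fails. Then $E:=E(\sigma)$ has at least four points, or has three points that are not equally spaced.

For $b\in E$, choose a sign $\tau_b$ such that $F_b:=F_b^{\tau_b}$ is thin. Since $F_b$ is even or odd, $F_b(-x)$ is thin as well. Define
\[(R_b\varphi)(x):=-\tau_b\,\varphi(2b-x),\qquad G_b:=\sigma-R_b\sigma,\]
so that $G_b(x)=F_b(x-b)$. For distinct $a,b,c\in E$, both $R_aR_bR_c$ and $R_cR_bR_a$ send $\varphi(x)$ to $-\tau_a\tau_b\tau_c\,\varphi(2(a-b+c)-x)$. Telescoping $\sigma-R_aR_bR_c\sigma=\sigma-R_cR_bR_a\sigma$ gives
\begin{equation}\label{eqn:six}
G_a+R_aG_b+R_aR_bG_c=G_c+R_cG_b+R_cR_bG_a.
\end{equation}
Each term has the form $\pm F(x-b-z)$ with $F\in\{F_a,F_b,F_c\}$. If $u=a-b$ and $v=c-b$, then the six values of $z$ are, in order,
\[u,\quad 2u,\quad 2u+v,\quad v,\quad 2v,\quad 2v+u.\]
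The second value differs from the other five unless $u/v\in\{2,\frac12\}$.

For each $b\in E$, we can choose $a$ and $c$ so that $u/v\notin\{2,\frac12\}$. If $E$ has three points, this holds because they are not equally spaced. If $E$ has more points, it holds because three distinct non-zero numbers cannot have all their pairwise ratios in $\{2,\frac12\}$. Group the terms of \eqref{eqn:six} by their value of $z$, and apply Theorem \ref{thm:rigidity}. The term $R_aG_b$ is alone in its group, so $F_b$ is a polynomial for every $b\in E$.

These polynomials have degree at most $K$, the growth exponent of $\sigma$. Hence the distribution $\sigma^{(K+1)}$ is even or odd about every point of $E$, and so it is periodic. By integrating its Fourier series, we can write it as a constant plus $g^{(K+1)}$, where $g$ is periodic with mean zero. Then $p:=\sigma-g$ is a polynomial, and $g$ is continuous and non-constant.

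For $b\in E$, the function $g(b+x)+\tau_bg(b-x)$ is a periodic polynomial of mean zero, so it vanishes. Conversely, if $g$ is even or odd about $b$, then one of $F_b^\pm$ is a polynomial, and so $b\in E$. Thus $E$ is the set of centers of the reflections in the group $\Gamma$ of all isometries $\gamma$ of $\R$ with $g\circ\gamma=\pm g$. The translations in $\Gamma$ form a closed subgroup of $\R$. It is non-trivial and proper, because $g$ is periodic and non-constant, so it equals $2h\Z$ for some $h>0$. The reflections in $\Gamma$ form a single coset of this subgroup. Hence $E=b_0+h\Z$ for any $b_0\in E$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{thm:sets}.}}]
In both cases of Theorem \ref{thm:three}, $E(\sigma)$ is contained in an arithmetic progression. So (iii) implies (ii), and clearly (ii) implies (i). If $B\subseteq b_0+h\Z$, take $\sigma(x)=\cos(\pi(x-b_0)/h)$. Every network with biases in $B$ is then an even function, so (i) fails.
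\end{proof}

\subsection{Locally H\"older activations}
Without a growth condition, $H_f$ need not exist. We use spectral synthesis in its place.

\begin{lemma}\label{lem:synthesis}
Let $f$ be thin, with $f(x)=O(x^\alpha)$ as $x\to0^+$, and fix $0<\beta<\alpha$. Let $Z(f)$ be the set of common zeros in $\re s>\beta$ of the transforms of all annihilators of $f$, each counted with its least multiplicity. If $\mu\in\M$ and $\widetilde\mu$ vanishes on $Z(f)$ with at least these multiplicities, then $\mu$ annihilates $f$. \textup{(The proof is in Appendix \ref{Apdx:synthesis}.)}
\end{lemma}

\textbf{Strategy for Theorem \ref{thm:holder}.} Lemma \ref{lem:synthesis} lets us choose annihilators that are smooth at the origin. If there are uncountably many exceptional biases, then Rolle's theorem allows us to differentiate with respect to the bias. Each differentiation shifts the zeros of the transform by one, and these shifts force $\sigma$ to be piecewise polynomial.

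\begin{proof}[\textbf{\textup{Proof of Theorem \ref{thm:holder}.}}]
Suppose that $E(\sigma)$ is uncountable. Then there are a sign $\tau$ and an uncountable set $A$ such that $F_b^\tau$ is thin for all $b\in A$. For each $b\in A$, apply Lemma \ref{lem:synthesis} with some $\beta_b>0$ smaller than a H\"older exponent of $\sigma$ near $b$, and put
\[\Lambda_b:=Z\big(F_b^\tau-F_b^\tau(0)\big)\cup\{0\}.\]
This set is symmetric under conjugation and satisfies \eqref{eqn:blaschke}. Its non-zero points have real part greater than $\beta_b$, so also $\sum_{s\in\Lambda_b}(1+|s|^2)^{-1}<\infty$. Hence $\Lambda_b$ satisfies the Blaschke condition for every half-plane $\re s>-c$ with $c>0$.

For $k\geq1$, let $\mathcal B_{b,k}$ be the Blaschke product for $\re s>-k-2$ with zeros $\Lambda_b$, normalized to be real on the real axis. Mellin inversion gives a real function $\psi_{b,k}\in C^k(\R)$, supported in $[0,1]$, with
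\begin{equation}\label{eqn:psi}
\int_0^1t^s\psi_{b,k}(t)\,dt=\frac{\mathcal B_{b,k}(s)}{(s+k+3)^{k+2}}.
\end{equation}
Indeed, moving the line of inversion to the right shows that $\psi_{b,k}(t)=0$ for $t>1$. Taking the line $\re s=-k-\frac32$ shows that the derivatives of orders $j\leq k$ are continuous for $t>0$ and are $O(t^{k-j+1/2})$. We identify densities with measures. By Lemma \ref{lem:synthesis}, and because $0\in\Lambda_b$, the density $\psi_{b,k}$ annihilates $F_b^\tau$.

The points $(b,\psi_{b,1},\psi_{b,2},\dots)$, $b\in A$, form an uncountable subset of the separable metrizable space $\R\times\prod_kC^k[0,1]$. One of them is not isolated. So there are distinct $b_0,b_1,b_2,\ldots\in A$ such that $b_i\to b_0$ and $\psi_{b_i,k}\to\psi_{b_0,k}$ in $C^k$ for every $k$.

Fix $k\geq1$. Let $\Psi_i:=\psi_{b_i,k}\odot\cdots\odot\psi_{b_{i+k},k}$, and let $\Psi$ be the product of $k+1$ copies of $\psi_{b_0,k}$. For densities, $(\psi\odot\varphi)(x)=\int\psi(x/t)\varphi(t)\,dt/t$. If $\varphi\in C^k(\R)$ is supported in $[0,1]$, then $|\varphi(t)|\leq\|\varphi\|_{C^k}t^k$, and so
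\[\|(\psi\odot\varphi)^{(k)}\|_1\leq\|\psi^{(k)}\|_1\int_0^1|\varphi(t)|t^{-k}\,dt\leq\|\psi^{(k)}\|_1\|\varphi\|_{C^k}.\]
It follows that $\Psi_i^{(k)}\to\Psi^{(k)}$ in $L^1(\R)$.

For fixed $w>0$, the real function $W_i(b):=(F_b^\tau\star\Psi_i)(w)$ vanishes at $b_i,\dots,b_{i+k}$. It is of class $C^k$, with
\[W_i^{(k)}(b)=(-w)^{-k}\big(F_b^{(-1)^k\tau}\star\Psi_i^{(k)}\big)(w).\]
By Rolle's theorem, $W_i^{(k)}$ has a zero that tends to $b_0$ as $i\to\infty$. In the limit, we find that $\Psi^{(k)}$ annihilates $F_{b_0}^{(-1)^k\tau}$. It also annihilates the constants. By \eqref{eqn:psi} and integration by parts, its transform is
\[(-1)^k\,s(s-1)\cdots(s-k+1)\left[\frac{\mathcal B_{b_0,k}(s-k)}{(s+3)^{k+2}}\right]^{k+1}.\]
The zeros of this function in $\re s>0$ are the simple zeros $1,\dots,k-1$ and the points of $\Lambda_{b_0}+k$, which have real part at least $k$.

Let $f$ be either of the two functions $F_{b_0}^\pm-F_{b_0}^\pm(0)$. We have found a non-zero annihilator of $f$ for every $k\geq1$ of one parity. Let $s\in Z(f)$. Taking $k>\re s$ shows that $s$ is a positive integer and has multiplicity one. Taking $k<s$ shows that $\Lambda_{b_0}$ contains every second integer in $[1,s-1]$. By \eqref{eqn:blaschke}, this is impossible for large $s$. Hence $Z(f)$ is a finite set of positive integers.

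The measure $\delta_1-(q+1)\,dt$ has transform $(s-q)/(s+1)$. By Lemma \ref{lem:synthesis}, the product of these measures over $q\in Z(f)$ annihilates $f$. (The empty product is $\delta_1$.) Let $D=x\frac{d}{dx}$, and note that $(D+1)(f\star dt)=f$. Applying $D+1$ once for each factor gives $\prod_{q\in Z(f)}(D-q)f=0$ on $(0,\infty)$. So $f$ is a polynomial there.

Consequently $\sigma$ is a polynomial on each side of $b_0$, and it has polynomial growth. By Theorem \ref{thm:three}, $E(\sigma)$ is countable, contrary to our assumption.
\end{proof}

\section{Conclusion and Further Remarks}\label{sec:Conclusion}
The UAP does not require the biases to be trained, or even to be distinct. It only requires that they avoid the points about which the even or odd part of $\sigma$ is thin, and such points are rare for every non-polynomial activation. This answers the question of \citet{Chong} at the level of density. Our proofs use duality and give no bound on the number of hidden units. For smooth activations and a suitable shared bias, such bounds are given by \citet{Mhaskar}.

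One case is not fully settled. For activations that grow faster than every polynomial, we have shown that the exceptional set is meagre, and countable under a H\"older condition, but we have not shown that it lies in an arithmetic progression. The proof of Theorem \ref{thm:rigidity} needs the poles to lie in a vertical strip. Is one of the biases $0$, $1$, $\sqrt2$ universal for every continuous non-polynomial activation, whatever its growth?

\begin{thebibliography}{99}

\bibitem[Carleman(1944)]{Carleman}
T.~Carleman. \emph{L'int\'egrale de Fourier et questions qui s'y rattachent}. Almqvist \& Wiksell, 1944.

\bibitem[Carvalho et~al.(2024)]{Carvalho}
L.~Carvalho, J.~L. Costa, J.~Mour\~ao, and G.~Oliveira. The positivity of the neural tangent kernel. Preprint arXiv:2404.12928, 2024.

\bibitem[Chong(2020)]{Chong}
K.~F.~E. Chong. A closer look at the approximation capabilities of neural networks. In \emph{International Conference on Learning Representations}, 2020. arXiv:2002.06505.

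\bibitem[Corominas \& Sunyer~Balaguer(1954)]{CSB}
E.~Corominas and F.~Sunyer Balaguer. Condiciones para que una funci\'on infinitamente derivable sea un polinomio. \emph{Rev. Mat. Hispano-Amer.}, 14:26--43, 1954.

\bibitem[Cybenko(1989)]{Cybenko}
G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem[Douglas et~al.(1970)]{DSS}
R.~G. Douglas, H.~S. Shapiro, and A.~L. Shields. Cyclic vectors and invariant subspaces for the backward shift operator. \emph{Ann. Inst. Fourier}, 20:37--76, 1970.

\bibitem[Garnett(1981)]{Garnett}
J.~B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem[Hornik(1993)]{Hornik93}
K.~Hornik. Some new results on neural network approximation. \emph{Neural Networks}, 6:1069--1072, 1993.

\bibitem[Hornik et~al.(1989)]{HSW}
K.~Hornik, M.~Stinchcombe, and H.~White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2:359--366, 1989.

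\bibitem[Lax(1959)]{Lax}
P.~D. Lax. Translation invariant spaces. \emph{Acta Math.}, 101:163--178, 1959.

\bibitem[Leshno et~al.(1993)]{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Maci\`a \& Nakamura(2026)]{MN}
F.~Maci\`a and S.~Nakamura. Mathematical analysis of one-layer neural network with fixed biases, a new activation function and other observations. Preprint arXiv:2604.07715, 2026.

\bibitem[Mhaskar(1996)]{Mhaskar}
H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation}, 8:164--177, 1996.

\bibitem[Pinkus(1999)]{Pinkus}
A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem[R\'enyi(1956)]{Renyi}
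C.~R\'enyi. On a conjecture of G.~P\'olya. \emph{Acta Math. Acad. Sci. Hungar.}, 7:145--150, 1956.

\bibitem[Rudin(1991)]{Rudin}
W.~Rudin. \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem[Rvachev(1990)]{Rvachev}
V.~A. Rvachev. Compactly supported solutions of functional-differential equations and their applications. \emph{Russian Math. Surveys}, 45:87--120, 1990.

\bibitem[Titchmarsh(1926)]{Titchmarsh}
E.~C. Titchmarsh. The zeros of certain integral functions. \emph{Proc. London Math. Soc.}, 25:283--302, 1926.

\bibitem[Williams et~al.(2024)]{Williams}
E.~Williams, A.~Payeur, A.~H.-W. Ryoo, T.~Jiralerspong, M.~G. Perich, L.~Mazzucato, and G.~Lajoie. Expressivity of neural networks with random weights and learned biases. Preprint arXiv:2407.00957, 2024.

\end{thebibliography}

\appendix
\section{Meromorphic continuation and the proof of Lemma \ref{lem:mellin}}\label{Apdx:mellin}
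Let $\mu$ be an annihilator of $f$ with $\|\mu\|=1$. In logarithmic variables we have $g*\nu=0$. Write $g=g_0+g_1$, where $g_0$ and $g_1$ are the parts of $g$ on $(-\infty,0)$ and $[0,\infty)$. Then $g_0$ is bounded, and $H_f$ is the Laplace transform of $g_1$. Define
\[H^-(s):=-\int_{-\infty}^0g(u)e^{-su}\,du\qquad(\re s<0).\]

\textbf{Part (i).} The function $q:=g_1*\nu=-g_0*\nu$ vanishes on $(-\infty,0)$ by the first expression, and is bounded by the second. Its Laplace transform $Q$ is therefore holomorphic in $\re s>0$, with $|Q(s)|\leq C/\re s$. For $\re s>K$ we have $Q=\widetilde\mu H_f$. So $Q/\widetilde\mu$ is the required continuation.

\textbf{Part (ii).} We use the convention $\widehat\varphi(y)=\int\varphi(u)e^{-iyu}\,du$, so that $\widehat\nu(y)=\widetilde\mu(iy)$. As $x\to0^+$, we have $Q(x+i\,\cdot)\to\widehat q$ and $H^-(-x+i\,\cdot)\to-\widehat{g_0}$ in the sense of distributions. Choose an open interval $J$ on which $\widehat\nu$ has no zero and $H_f(i\,\cdot)$ has no pole. Since $Q=\widetilde\mu H_f$, we have $\widehat q=\widehat\nu\,H_f(i\,\cdot)$ on $J$.

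Let $\varphi\in C_c^\infty(J)$. Let $k$ and $p$ be the Schwartz functions with $\widehat k=\varphi$ and $\widehat p=\varphi H_f(i\,\cdot)$. The bounded function $U:=k*g_0+p$ satisfies
\[U*\nu=-k*q+p*\nu=0,\]
as one sees by taking Fourier transforms. But $\widehat U=\varphi\,(\widehat{g_0}+H_f(i\,\cdot))$ is supported in $J$, so $\widehat U=0$ by Theorem \ref{thm:Wiener}. Hence $\widehat{g_0}=-H_f(i\,\cdot)$ on $J$.

Thus $H^--H_f$ has distributional boundary values zero on $iJ$ from the left. After mollification in the vertical direction, the boundary values are attained continuously, and the Schwarz reflection principle shows that the mollified function vanishes. So $H_f=H^-$ near $iJ$ on the left, and hence throughout $-\gamma<\re s<0$. Since $H^-$ is holomorphic in $\re s<0$, this proves (ii).

\textbf{Part (iii).} By the above, the entire function $H_f$ satisfies
\[|H_f(s)|\leq\frac{C}{|\re s|}\ \ (\re s<0),\qquad |H_f(s)|\leq\frac{C}{|\widetilde\mu(s)|\re s}\ \ (\re s>0).\]
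Its definition also gives $|H_f(s)|\leq C/(\re s-K)$ for $\re s>K$. In particular, $H_f$ is bounded outside the strip $S=\{-1<\re s<K+1\}$.

Choose a real $x_0\geq K+3$ with $\widetilde\mu(x_0)\neq0$. For $0<x\leq K+2$, the Poisson inequality for the non-positive subharmonic function $\log|\widetilde\mu|$ in $\re s>x$ gives
\[\frac1\pi\int_\R\frac{x_0-x}{(x_0-x)^2+y^2}\,\log\frac1{|\widetilde\mu(x+iy)|}\,dy\leq\log\frac1{|\widetilde\mu(x_0)|}.\]
The kernel is at least $c/(1+y^2)$, with $c>0$ independent of $x$. Also $\log(1/|x|)$ is locally integrable. Hence for $s\in S$, the mean of $\log^+|H_f|$ over the unit disc about $s$ is $O(1+|s|^2)$. By subharmonicity, $\log^+|H_f(s)|=O(1+|s|^2)$ on $S$.

The Phragm\'en--Lindel\"of principle now shows that $H_f$ is bounded on $S$. By Liouville's theorem it is constant, and letting $s\to+\infty$ shows that it is zero. So $H_f=0$ and $H^-=0$, which gives $g_1=0$ and $g_0=0$. \hfill$\square$

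\section{Spectral synthesis and the proof of Lemma \ref{lem:synthesis}}\label{Apdx:synthesis}
The function $g(u):=e^{-\beta u}f(e^u)$ lies in $L^2(-\infty,T)$ for every $T$. Hence $V:=\{k\in L^2(0,\infty):g*k=0\}$ is a closed subspace, and it is invariant under right translations. For $\mu\in\M$, let $k_\mu\in L^2(0,\infty)$ have Laplace transform $\widetilde\mu(s+\beta)/(s+1)$. Then $g*k_\mu$ is the convolution of $e^{-\beta u}(f\star\mu)(e^u)$ with $e^{-u}\mathbf 1_{u>0}$. The operator $\frac d{du}+1$ undoes this last convolution. So $k_\mu\in V$ if and only if $\mu$ annihilates $f$.

Since $f$ is thin, $V\neq\{0\}$. By Theorem \ref{thm:Lax}, the Laplace transforms of $V$ form a space $\Theta H^2$. The inner function $\Theta$ divides $\widetilde\mu(s+\beta)/(s+1)$ for every annihilator $\mu$, and these functions are holomorphic across the imaginary axis. Therefore $\Theta(s)=e^{-as}\mathcal B(s)$, where $a\geq0$ and $\mathcal B$ is a Blaschke product whose zeros, with multiplicity, lie in $Z(f)-\beta$.

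Now suppose that $\widetilde\mu$ vanishes on $Z(f)$. Then $e^{-as}\widetilde\mu(s+\beta)/(s+1)\in\Theta H^2$, so the translate $k_\mu(\cdot-a)$ lies in $V$. Convolution commutes with translation, so $k_\mu\in V$, and $\mu$ annihilates $f$. \hfill$\square$

\section{Proof of Corollary \ref{cor:standard}}\label{Apdx:standard}
If some $F_b^\tau$ is a polynomial on $[0,\infty)$, then $b\in E(\sigma)$ by Lemma \ref{lem:criterion}. Conversely, suppose that $F_b^\tau$ is thin. Then
\[f(x):=F_b^\tau(x)-p_+(b+x)-\tau p_-(b-x)\]
is thin, and $f(x)=O(x^{-\gamma})$ as $x\to\infty$. So $H_f$ is holomorphic in $\re s>-\gamma$. It is entire by Lemma \ref{lem:mellin}(ii), and hence $f=0$ on $[0,\infty)$ by Lemma \ref{lem:mellin}(iii).

Suppose that $b\neq b'$ both lie in $E(\sigma)$, and put $r_\pm:=\sigma-p_\pm$. We have just shown that $|r_+(b+x)|=|r_-(b-x)|$ for $x\geq0$, and likewise for $b'$. Hence $|r_+(x+2(b-b'))|=|r_+(x)|$ for large $x$. Since $r_+$ tends to zero at $+\infty$, it vanishes near $+\infty$, and so $r_-$ vanishes near $-\infty$.

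Let $K$ exceed the degrees of $p_\pm$. Then $\sigma^{(K)}$ has compact support, which is non-empty because $\sigma$ is not a polynomial. The $K$-th derivative of $F_b^\tau$ vanishes away from $0$, so this support is symmetric about $b$. For the same reason it is symmetric about $b'$. A non-empty compact subset of $\R$ has at most one center of symmetry, so we have a contradiction. \hfill$\square$

\end{document}
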